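# The optimal trade-off between local updates and communication in non-convex, non-smooth federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is saved by $\tau$ local updates per round when the client losses are non-convex, possibly non-smooth, and arbitrarily heterogeneous. The losses are $\rho$-weakly convex, and their subgradients at two points $x,y$ differ by at most $L\|x-y\|+B$. For $\tau\ge\sqrt{L/\rho}$ and gradient noise at most of order $B$, reaching an $\varepsilon$-stationary point from an initial gap $\Delta$ takes
$$
\Theta\Big(\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}+\frac{\rho B\Delta}{\varepsilon^3}+\frac{\rho B^2\Delta}{\tau\varepsilon^4}\Big)
$$
rounds. The lower bound holds for all zero-respecting protocols. The upper bound is attained by drift-corrected local subgradient steps, with no momentum, smoothing or restarts, and with any convex regularizer. For non-smooth losses, local updates therefore reduce the number of rounds from order $\varepsilon^{-4}$ to order $\varepsilon^{-3}$, and no further. For smooth losses and full gradients, convergence is exact and the speedup is linear in $\tau$ up to order $\sqrt{L/\rho}$. We also prove an accelerated linear rate under the proximal Polyak-Łojasiewicz inequality.

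*Key words:* non-convex composite federated learning; heterogeneous data; local update; round complexity.

## 1 Introduction

In federated learning (FL), $n$ clients train a common model through a server while their data stay local. Communication is expensive, so each client performs several local updates between two exchanges [2]. When the data are heterogeneous, these updates pull the clients apart. Correction terms, as in Scaffold [3], counteract this client drift.

We consider the composite problem
$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^nf_i(x)+g(x),\tag{1}
$$
where $f_i$ is the non-convex loss of client $i$ and $g$ is a convex regularizer. Nothing is assumed about how the $f_i$ relate to each other.

Zhang, Hu and Johansson [1] studied (1) for $L$-smooth $f_i$, and their experiments outperform their theorems in two ways. The theorems leave a residual error caused by the subgradients of $g$, which the experiments do not show. The theorems also require the accumulated step of a round to be $O(1/L)$, so with full gradients they predict no gain from local updates. In the experiments, $\tau$ local updates reduce the number of rounds by a factor of about $\tau$.

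The second discrepancy raises a basic question: *on non-convex problems with arbitrary heterogeneity, how many rounds can local updates save?* We answer it for a class that contains the setting of [1] and also allows the client losses themselves to be non-smooth. Examples are client-specific $\ell_1$ penalties and Lipschitz convex losses composed with smooth Lipschitz models.

The main obstacle is that a useful round must be much longer than a single stable gradient step. The local updates can then no longer be treated as a perturbation of one centralized step. Convex analyses handle long rounds by tracking the distance to a minimizer, but this distance need not decrease on a non-convex problem.

### 1.1 Related work

We group earlier results by the regularity of the client losses.

**Smooth losses.** The non-convex guarantees for Scaffold [3], Local Exact-Diffusion [5] and the composite methods [1,6,7] are at best of order $L\Delta/\varepsilon^2$ rounds. The methods in [6,7] already avoid the residual error of [1]. Fewer rounds suffice when the Hessians of the clients are similar [8,9,10]. Without similarity, ProxSkip [4] accelerates communication through a random number of local updates, for strongly convex losses. In centralized optimization, the rate $\sqrt{L\rho}\,\Delta/\varepsilon^2$ is known, up to logarithms, from nested momentum methods [11]. Oracle lower bounds of this order appear in [12].

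**Non-smooth losses.** For Lipschitz weakly convex functions, the subgradient method needs $O(\varepsilon^{-4})$ steps to make the gradient of the Moreau envelope small [13]. The round bounds for FedProx [14] and for distributed subgradient methods [15] have the same order. For convex losses, local work is known to save rounds, and the saving is well understood [16,17,18].

Nesting such convex solvers in a proximal point loop, as in [19], is a natural route to the exponent $3$. The same exponent arises in variable smoothing [20], which uses exact proximal maps and a criterion that would let each client evaluate its subgradient at a different point. We know of neither an $\varepsilon^{-3}$ guarantee for plain local updates nor a matching lower bound on rounds.

**Lower bounds.** Our hard instances combine the chains of [21], the maximum function of [22], and the splitting of a path between two clients from [16]. For $\tau=1$, the $\varepsilon^{-4}$ term is a centralized oracle bound, for which we claim no priority. See [23] for recent oracle lower bounds in non-smooth non-convex optimization.

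### 1.2 Contributions

We prove matching upper and lower bounds on the number of rounds as a function of the number of local updates (Corollary 3.6 and Theorem 3.8). For non-smooth losses, local updates beat every zero-respecting method that uses one subgradient per round by a factor of order $B/\varepsilon$. This saving needs no similarity between clients and does not increase the order of the total local work.

In the smooth setting of [1], the same theorem gives exact convergence with full gradients for every closed convex $g$, including constraints. It improves $L\Delta/\varepsilon^2$ to the optimal $\sqrt{L\rho}\,\Delta/\varepsilon^2$. Under the proximal Polyak-Łojasiewicz (PL) inequality, it improves the factor $L/\mu$ to $\sqrt{L(\rho+\mu)}/\mu$ (Theorem 3.7).

The algorithm is essentially known. The main new tool is an inequality that compares each round with every earlier round.

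**Notation.** Capital letters such as $Z=(z_1,\dots,z_n)$ denote stacked client vectors, with $\langle Z,V\rangle=\frac1n\sum_i\langle z_i,v_i\rangle$ and the induced norm. For server vectors $x,y,u$, the stacks $X,Y,U$ consist of $n$ copies. We write $\mathbf f(Z)=\frac1n\sum_if_i(z_i)$ and $\operatorname{prox}_{\psi}(x)=\operatorname{argmin}_u\{\psi(u)+\frac12\|u-x\|^2\}$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## 2 Algorithm

### 2.1 Per-client implementation

The method uses local step sizes $\eta_0\ge\dots\ge\eta_{\tau-1}>0$. We call $T=\sum_t\eta_t$ the *length* of a round. A stochastic subgradient of $f_i$, computed on a mini-batch $\mathcal B$ of size $b$, is written $f_i'(\cdot\,;\mathcal B)$.

**Algorithm 1.** Choose $x^0\in\operatorname{dom}g$ and corrections $h_i^0$. For $r=1,\dots,R$:

1. Client $i$ sets $z_{i,0}^r=x^{r-1}$ and computes, for $t=0,\dots,\tau-1$,
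$$z_{i,t+1}^r=z_{i,t}^r-\eta_t\big(f_i'(z_{i,t}^r;\mathcal B_{i,t}^r)-h_i^{r-1}\big).$$
2. Client $i$ sets $z_i^r=z_{i,\tau}^r$ and sends $z_i^r-Th_i^{r-1}$.
3. The server broadcasts $x^r=\operatorname{prox}_{Tg}\big(\frac1n\sum_i(z_i^r-Th_i^{r-1})\big)$.
4. Client $i$ sets $h_i^r=h_i^{r-1}+(x^r-z_i^r)/T$.

Each client sends and receives one vector per round, and only the server evaluates a proximal map. With constant steps, this is ProxSkip [4] with a fixed number of local updates. If also $g=0$ and $h_i^0=0$, it coincides with Scaffold (Option II, full participation) and with the algorithm of [1], both with server step size one.

### 2.2 The intuition behind long rounds

Let $H^r$ be the stack of the vectors $Th_i^r$, and let $F^\star=\inf F$. We measure round $r$ by
$$
\ell^r=T\big(\mathbf f(Z^r)+g(x^r)-F^\star\big)+\tfrac12\|H^r\|^2-\tfrac12\|H^{r-1}\|^2.\tag{2}
$$

**1) Comparison with the past.** Up to terms made explicit in (A.9), every $j<r$ satisfies
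$$
\ell^r-\ell^j\le\tfrac12\big(\|X^{r-1}-Z^j\|^2-\|X^r-Z^j\|^2\big)+\tfrac12\big(\|H^r-H^{j-1}\|^2-\|H^r-H^j\|^2\big).
$$
The first bracket telescopes in $r$ and the second in $j$. No minimizer appears.

**2) Forgetting pays for non-convexity.** We average over $j$ with geometric weights that forget at rate $\beta$. The first bracket then yields a gain of order $\beta$ times the spread of the recent models. This absorbs the error from non-convexity once $\beta\gtrsim\rho T$.

**3) The cost of forgetting.** The second bracket yields a loss of order $\beta$ times the spread of the recent corrections, which track the local subgradients. Co-coercivity absorbs the smooth part of this spread if $\beta LT\lesssim1$. The non-smooth part leaves a stationarity error of order $\rho TB$.

A round may therefore have length of order $\min\{1/\sqrt{L\rho},\ \varepsilon/(\rho B)\}$. The usual length of a single subgradient step is only of order $\min\{1/L,\ \varepsilon^2/(\rho B^2)\}$.

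## 3 Analysis

**Assumption 3.1.** The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $F(x^0)-F^\star\le\Delta<\infty$.

**Assumption 3.2.** There are constants $L>0$, $\rho\in[0,L]$ and $B\ge0$ such that each $f_i+\frac\rho2\|\cdot\|^2$ is finite and convex, and
$$
\|u-v\|\le L\|x-y\|+B\qquad\text{for all }x,y,\ u\in\partial f_i(x),\ v\in\partial f_i(y).
$$

Here $\partial f_i(x)=\partial(f_i+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Treating smooth and non-smooth losses together in this way follows [26]. A loss with $L$-Lipschitz gradient satisfies the assumption with $B=0$ and some $\rho\le L$. A $G$-Lipschitz, $\rho$-weakly convex loss with $\rho>0$ satisfies it with $L=\rho$ and $B=2G$.

**Assumption 3.3.** Conditionally on the past, $f_i'(z;\mathcal B)$ has mean $f_i'(z)$, where $f_i'$ is a fixed measurable selection of $\partial f_i$. Its conditional variance is at most $\sigma^2/b$.

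The next assumption is used only in Theorem 3.7. For smooth losses it follows from the proximal PL inequality used in [1], by convexity of $g$.

**Assumption 3.4.** For some $\mu>0$, we have $\|v\|^2\ge2\mu(F(x)-F^\star)$ for all $x$ and all $v\in\partial F(x)$.

We use the standard stationarity measure for weakly convex problems [13]. For $\lambda>\rho$, let $\hat x=\operatorname{prox}_{F/\lambda}(x)$ and
$$
\mathcal G_\lambda(x)=\lambda(x-\hat x)\in\partial F(\hat x).
$$
This is the gradient of the Moreau envelope of $F$. If $\|\mathcal G_\lambda(x)\|\le\varepsilon$, then $x$ lies within $\varepsilon/\lambda$ of a point that has a subgradient of norm at most $\varepsilon$. Algorithm 1 does not use $\lambda$.

Our step-size conditions are
$$
\lambda>0,\qquad\lambda\ge96\rho,\qquad\eta_0\le\frac1{2L},\qquad\lambda T(1+LT)\le2^{-15}.\tag{3}
$$
The bounds involve
$$
W=B^2+\frac{\sigma^2}b,\qquad\chi=\sum_{t=0}^{\tau-1}\frac{\eta_t^2}{T\sum_{s\ge t}\eta_s},\qquad\Delta_0=\Delta+\lambda T^2(B^2+\zeta^2),
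$$
where $\zeta^2=\frac1n\sum_i\mathbb E\|h_i^0-f_i'(x^0)\|^2$. Constant steps give $\chi\le(1+\ln\tau)/\tau$. The linearly decreasing steps of [25,27],
$$
\eta_t=\frac{2T(\tau-t)}{\tau(\tau+1)},\tag{4}
$$
give $\chi\le4/\tau$.

**Theorem 3.5 (General non-convex case).** Under Assumptions 3.1–3.3 and (3), Algorithm 1 satisfies
$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\mathcal G_\lambda(x^r)\|^2\le C\Big(\frac{\Delta_0}{TR}+\lambda^2T^2B^2+\lambda T\chi W\Big).
$$

The last term vanishes as $\tau$ grows. The remaining error from non-smoothness is quadratic in $T$, whereas it is linear in the step size for the subgradient method. This difference is the source of the saving. The regularizer contributes no error.

**Corollary 3.6 (Round complexity).** Under Assumptions 3.1–3.3, let $0<\varepsilon^2\le\rho\Delta$ and $\lambda=96\rho$. Let $h_i^0$ be the mean of $\tau$ mini-batch subgradients at $x^0$. Use (4) with
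$$
T=c\min\Big\{\frac1{\sqrt{L\rho}},\ \frac\tau L,\ \frac\varepsilon{\rho B},\ \frac{\tau\varepsilon^2}{\rho W}\Big\}.
$$
Then a uniformly chosen iterate satisfies $\mathbb E\|\mathcal G_\lambda(x^r)\|^2\le\varepsilon^2$ whenever
$$
R\ge C\Big(\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}+\frac{L\Delta}{\tau\varepsilon^2}+\frac{\rho B\Delta}{\varepsilon^3}+\frac{\rho W\Delta}{\tau\varepsilon^4}\Big).\tag{5}
$$

For the PL case, set $\beta=\lambda T/6$ and define the running average $y^0=x^0$, $y^r=(1-\beta)y^{r-1}+\beta x^r$.

**Theorem 3.7 (Proximal PL case).** Under Assumptions 3.1–3.4 and (3), both $\mathbb E[F(y^R)-F^\star]$ and $\mathbb E\|\mathcal G_\lambda(x^R)\|^2/\lambda$ are at most
$$
C\big(1-cT\min\{\lambda,\mu\}\big)^R\Delta_0+C\Big(1+\frac\lambda\mu\Big)\big(\lambda T^2B^2+T\chi W\big).
$$

Suppose that $B=\sigma=0$ and $\mu\le L$. Take $\lambda=96\rho+\mu$, $T=c/\sqrt{L\lambda}$ and $\tau=\lceil4LT\rceil$. Then accuracy $\varepsilon$ is reached in
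$$
O\Big(\frac{\sqrt{L(\rho+\mu)}}{\mu}\log\frac{\Delta_0}\varepsilon\Big)
$$
rounds. No client loss needs to be convex or to satisfy a PL inequality.

We now show that (5) cannot be improved, in the usual model for such bounds [8,21]. Let $g=0$ and $x^0=0$. A protocol is *zero-respecting* if every query, message and output is supported on coordinates that have been discovered. A party has discovered a coordinate if it was nonzero in one of that party's own oracle answers, or in any client's answer from a completed round. The protocol may otherwise be randomized and may send any number of vectors.

**Theorem 3.8 (Lower bound).** Let $n\ge2$, $0<\rho\le L$, $B\ge0$, $0<\varepsilon^2\le c\rho\Delta$ and $1\le\tau\le\infty$. There is an instance satisfying Assumptions 3.1–3.3, with $g=0$ and $\sigma=0$, with the following property. Suppose that a zero-respecting protocol makes at most $\tau$ oracle calls per client and round, and stops after
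$$
R\le c\Big(\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}+\frac{\rho B\Delta}{\varepsilon^3}+\frac{\rho B^2\Delta}{\tau\varepsilon^4}\Big)\tag{6}
$$
rounds. Then its output $x$ satisfies $\|\mathcal G_\lambda(x)\|\ge2\varepsilon$ for every $\lambda>\rho$.

The bounds (5) and (6) agree up to an absolute constant when $\tau\ge\sqrt{L/\rho}$ and $\sigma^2/b=O(B^2)$. For $L=\rho$, this covers every $\tau\ge1$. In that case the speedup is linear until $\tau$ is of order $B/\varepsilon$, and further local work saves only a constant factor.

**Remark 3.9.** The results have the following limits.

- The noise term is not divided by $n$, unlike those in [1,6]. We do not claim that it is optimal when $\sigma^2/b\gg B^2$.
- For smooth losses, $\|\mathcal G_\lambda\|$ is comparable to the proximal gradient measure of [1] when $\lambda$ is of order $L$ [13]. It is a weaker measure when $\lambda\ll L$. Theorem 3.8 covers both choices.
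- For $g\ne0$, the algorithm of [1] evaluates proximal maps on the clients and differs from Algorithm 1. We do not analyze that variant.

## 4 Conclusions

We have found the optimal trade-off between local updates and communication rounds for weakly convex federated learning under arbitrary heterogeneity, among zero-respecting protocols. Ordinary drift-corrected local steps attain it. For smooth losses they reach the rate associated with momentum methods, and for non-smooth losses they improve the exponent of $1/\varepsilon$ from four to three. The analysis does not yet cover partial participation or the optimal dependence on $n$ under large noise.

## A Appendix

### A.1 Normalization and basic inequalities

Replacing $(f_i,g,h_i,\eta_t)$ by $(Tf_i,Tg,Th_i,\eta_t/T)$ leaves the models and $\chi$ unchanged. It multiplies each of $L,\rho,B,\sigma,\lambda,\mu,\zeta,\Delta,\Delta_0$ and $\mathcal G_\lambda$ by $T$. We therefore prove Theorems 3.5 and 3.7 with $T=1$. Then
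$$
\beta=\lambda/6,\qquad\rho\le\beta/16,\qquad\lambda(1+L)\le2^{-15}.
$$
All expectations below are finite, since the subgradients grow at most linearly and $\operatorname{prox}_g$ is nonexpansive.

Integrating Assumption 3.2 along a segment gives
$$
f_i(y)\le f_i(x)+\langle f_i'(x),y-x\rangle+\tfrac L2\|y-x\|^2+B\|y-x\|.\tag{A.1}
$$
We also need an approximate form of co-coercivity. For $0\le\kappa\le1/(12L)$,
$$
f_i(y)\ge f_i(x)+\langle f_i'(x),y-x\rangle+\kappa\big(\|f_i'(y)-f_i'(x)\|^2-2B^2\big)-\rho\|y-x\|^2.\tag{A.2}
$$
To prove it, let $p=f_i'(y)-f_i'(x)$. Bound $f_i(y-2\kappa p)$ from below by weak convexity at $x$, and from above by (A.1) at $y$. Since $\rho\le L$, this gives
$$
f_i(y)-f_i(x)-\langle f_i'(x),y-x\rangle\ge(2\kappa-6L\kappa^2)\|p\|^2-2\kappa B\|p\|-\rho\|y-x\|^2.
$$
Now use $6L\kappa\le\frac12$ and $2B\|p\|\le\frac12\|p\|^2+2B^2$.

### A.2 Two preliminary lemmas

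The first lemma describes one round on one client. Set
$$
\nu=9\chi W+7680\lambda B^2.
$$

**Lemma A.1.** Fix $h,z_0,v\in\mathbb R^d$ and let $\varphi=f_i-\langle h,\cdot\rangle$. The local updates started at $z_0$ with correction $h$ satisfy
$$
\begin{aligned}
\mathbb E\varphi(z_\tau)-\varphi(v)\le{}&\tfrac12\|z_0-v\|^2-\big(\tfrac12-2\rho\big)\mathbb E\|z_\tau-v\|^2\\
&-12\beta\big(\|\varphi'(v)\|^2+\mathbb E\|\varphi'(z_\tau)\|^2\big)+\nu.
\end{aligned}
$$

**Proof.** Write $z_{t+1}=z_t-\eta_t(\varphi'(z_t)+\xi_t)$, where $\xi_t$ is the noise. Apply (A.1) from $z_t$ to $z_{t+1}$, and (A.2) from $z_t$ to an arbitrary point $p$. Use $L\eta_t\le\frac12$ and
$$
\eta_t(B+\|\xi_t\|)\|z_{t+1}-z_t\|\le\tfrac18\|z_{t+1}-z_t\|^2+4\eta_t^2(B^2+\|\xi_t\|^2).
$$
This gives the pathwise inequality
$$
\begin{aligned}
&\eta_t\big(\varphi(z_{t+1})-\varphi(p)\big)+\kappa\eta_t\|\varphi'(z_t)-\varphi'(p)\|^2+\tfrac18\|z_{t+1}-z_t\|^2\\
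&\quad\le\tfrac12\|z_t-p\|^2-\tfrac12\|z_{t+1}-p\|^2+\rho\eta_t\|z_t-p\|^2\\
&\qquad+\eta_t\langle\xi_t,p-z_t\rangle+4\eta_t^2(B^2+\|\xi_t\|^2)+2\kappa\eta_tB^2.
\end{aligned}\tag{A.3}
$$
Sums over $t$ and $k$ below end at $\tau-1$. Define
$$
\theta_k=\sum_{t\ge k}\eta_t,\qquad q_t=\mathbb E\varphi(z_{t+1}),\qquad\bar q_k=\frac1{\theta_k}\sum_{t\ge k}\eta_tq_t,
$$
$$
e_t=\mathbb E\|z_t-z_\tau\|^2,\qquad E=\sum_{t\ge0}\eta_te_t,\qquad J_k(p)=\sum_{t\ge k}\eta_t\,\mathbb E\|\varphi'(z_t)-\varphi'(p)\|^2.
$$
Note that $\sum_t\eta_t^2\le\sum_t\eta_t^2/\theta_t=\chi$.

*Step 1: the value at the last iterate.* We use suffix averages, as in [24]. For $1\le k\le\tau-1$, let
$$
w_k=\frac1{\theta_k}-\frac1{\theta_{k-1}}=\frac{\eta_{k-1}}{\theta_{k-1}\theta_k}.
$$
Then $\bar q_k-\bar q_{k-1}=w_k\sum_{t\ge k}\eta_t(q_t-q_{k-1})$. Summing (A.3) over $t\ge k$, with $p=z_k$ and $\kappa=0$, gives
$$
\sum_{t\ge k}\eta_t(q_t-q_{k-1})\le-\big(\tfrac12-2\rho\big)e_k+\sum_{t\ge k}\big(2\rho\eta_te_t+4W\eta_t^2\big).
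$$
Multiply by $w_k$ and sum over $k>j$. We have $\sum_{k\le t}w_k\le1/\theta_t$. We also have $\eta_t/\theta_t\le w_t$, because the steps are non-increasing. Hence, for $0\le j\le\tau-1$,
$$
\mathbb E\varphi(z_\tau)-\bar q_j\le-\tfrac14\sum_{k>j}w_ke_k+4\chi W.\tag{A.4}
$$
Since $w_k\ge\eta_{k-1}$ and $e_\tau=0$,
$$
E\le2\sum_{k\ge1}w_ke_k+2\sum_{t\ge0}\mathbb E\|z_{t+1}-z_t\|^2.
$$

From now on let $\kappa=2560\lambda$, so that $\kappa\le1/(12(1+L))$. Sum (A.3) over all $t$ with $p=v$, and add (A.4) with $j=0$. The last display supplies a term $E/16$ on the left. The weak convexity term is at most $2\rho E+2\rho\,\mathbb E\|z_\tau-v\|^2$, and $2\rho\le1/32$. Thus
$$
\begin{aligned}
&\mathbb E\varphi(z_\tau)-\varphi(v)+\kappa J_0(v)+\frac E{32}\\
&\quad\le\tfrac12\|z_0-v\|^2-\big(\tfrac12-2\rho\big)\mathbb E\|z_\tau-v\|^2+8\chi W+2\kappa B^2.
\end{aligned}\tag{A.5}
$$

*Step 2: the subgradients.* The indices $k$ with $\theta_k\ge\frac12$ have total step size at least $\frac12$. One of them therefore satisfies $e_k\le2E$, and we fix it. Sum (A.3) over $t\ge k$ with $p=z_\tau$. The noise term has expectation
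$$
\mathbb E\Big\langle\sum_{t\ge k}\eta_t\xi_t,\ z_\tau-z_k\Big\rangle\le\tfrac12\chi W+\tfrac12e_k.
$$
Together with (A.4) for $j=k$, this yields
$$
\kappa J_k(z_\tau)\le3E+9\chi W+2\kappa B^2.
$$
For any $p$ we have the identity
$$
\theta_k\varphi'(p)=\sum_{t\ge k}\eta_t\big(\varphi'(p)-\varphi'(z_t)\big)+(z_k-z_\tau)-\sum_{t\ge k}\eta_t\xi_t.
$$
It implies $\mathbb E\|\varphi'(p)\|^2\le12(J_k(p)+2E+\chi W)$. Taking $p=v$ and $p=z_\tau$, and using $\kappa\le1/12$, we obtain
$$
\kappa\big(\|\varphi'(v)\|^2+\mathbb E\|\varphi'(z_\tau)\|^2\big)\le12\kappa J_0(v)+40E+110\chi W+24\kappa B^2.
$$
Divide by $1280$ and add (A.5). Since $\kappa/1280=12\beta$ and $3\kappa=7680\lambda$, the lemma follows. ∎

The second lemma provides an auxiliary function that decreases across rounds. Recall that $\hat y^r=\operatorname{prox}_{F/\lambda}(y^r)$.

**Lemma A.2.** There are nonnegative random variables $\Omega^r$ and $\mathcal D^r$ such that $\beta\,\mathbb E\Omega^0\le56\Delta_0$ and, for $r\ge1$,
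$$
\mathbb E\Omega^r\le\mathbb E\Omega^{r-1}-\beta\,\mathbb E\mathcal D^{r-1}+30\nu.\tag{A.6}
$$
Moreover, for all $r\ge0$:

- (a) $\|\mathcal G_\lambda(x^r)\|^2\le36\lambda^2\mathcal D^r$ and $\|y^r-\hat y^r\|^2\le\mathcal D^r$;
- (b) $\mathcal D^r\le\Omega^r$ and $F(y^r)-F^\star\le\beta\Omega^r$;
- (c) $\Omega^r\le29(F(\hat y^r)-F^\star)/\beta+278\mathcal D^r$.

**Proof.** Put $Z^0=X^0$ and $H^{-1}=H^0$, so that (2) also defines $\ell^0$. Write $\mathbf f'(V)$ for the stack of the vectors $f_i'(v_i)$, and let
$$
G^r=\mathbf f'(Z^r),\qquad D^r=H^r-H^{r-1}=X^r-Z^r.
$$
For a sequence $(a_j)$, define the average
$$
M_r[a_j]=(1-\beta)^ra_0+\beta\sum_{j=1}^r(1-\beta)^{r-j}a_j.
$$
For $r\ge1$ it satisfies $M_r[a_j]=(1-\beta)M_{r-1}[a_j]+\beta a_r$. If $a_{-1}=a_0$, then also
$$
M_r[a_{j-1}]=M_{r-1}[a_j],\qquad M_r[a_j-a_{j-1}]=\beta M_r[a_r-a_{j-1}].\tag{A.7}
$$
The second identity holds for $r=0$ as well.

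We have $y^r=M_r[x^j]$. Define
$$
P^r=M_r\|X^r-Z^j\|^2,\qquad Q^r=M_r\|H^r-H^{j-1}\|^2,\qquad N^r=M_r\|H^{j-1}-G^j\|^2,
$$
$$
\bar\ell^r=M_r[\ell^j],\qquad S^r=\|x^r-\hat y^r\|^2,\qquad\delta^r=\|y^r-\hat y^r\|^2.
$$
By (A.7), $M_{r-1}\|H^r-H^j\|^2=Q^r$ and $M_r\|H^r-H^j\|^2=(1-\beta)Q^r$. Also, $Y^r-M_r[Z^j]=\beta M_r[H^r-H^{j-1}]$, whose squared norm is at most $\beta^2Q^r$. Therefore
$$
\begin{gathered}
\|D^r\|^2\le2Q^r+2Q^{r-1},\qquad M_r\|Z^j-Y^r\|^2\le P^r+\beta^2Q^r,\\
\|x^r-y^r\|^2\le2P^r+2\beta^2Q^r.
\end{gathered}\tag{A.8}
$$

Below, $\preceq$ denotes an inequality between expectations. A superscript on a bracket applies to all its terms, and $[a]_{r-1}^r=a^r-a^{r-1}$.

*Step 1: one round against a reference point.* Let the stack $V$ and the point $u\in\operatorname{dom}g$ be determined before round $r$. By the server update, $-\frac1n\sum_ih_i^r\in\partial g(x^r)$. Hence
$$
g(x^r)-g(u)\le-\langle H^r,X^r-U\rangle.
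$$
Add Lemma A.1, averaged over the clients, and use the identity
$$
\begin{aligned}
&\langle H^{r-1},Z^r-V\rangle-\langle H^r,X^r-U\rangle-\tfrac12\|Z^r-V\|^2\\
&\quad=\langle H^r,U-V\rangle-\tfrac12\|X^r-V\|^2-\tfrac12\|H^r\|^2+\tfrac12\|H^{r-1}\|^2.
\end{aligned}
$$
By (A.8) and $\rho\le\beta/16$,
$$
2\rho\|Z^r-V\|^2\le\tfrac\beta4\|X^r-V\|^2+\tfrac\beta2(Q^r+Q^{r-1}).
$$
We obtain
$$
\begin{aligned}
\ell^r\preceq{}&\mathbf f(V)+g(u)-F^\star+\langle H^r,U-V\rangle\\
&+\tfrac12\|X^{r-1}-V\|^2-\big(\tfrac12-\tfrac\beta4\big)\|X^r-V\|^2+\tfrac\beta2(Q^r+Q^{r-1})\\
&-12\beta\big(\|H^{r-1}-\mathbf f'(V)\|^2+\|H^{r-1}-G^r\|^2\big)+\nu.
\end{aligned}\tag{A.9}
$$

*Step 2: comparison with all earlier rounds.* Take $V=Z^j$ and $u=x^j$ with $j<r$. The first line on the right of (A.9) becomes
$$
\ell^j+\tfrac12\|H^r-H^{j-1}\|^2-\tfrac12\|H^r-H^j\|^2.
$$
Apply $M_{r-1}$, and use $\ell^r-\bar\ell^{r-1}=[\bar\ell/\beta]_{r-1}^r$ together with
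$$
M_{r-1}\|X^r-Z^j\|^2=\frac{P^r-\beta\|D^r\|^2}{1-\beta},\qquad M_{r-1}\|H^r-H^{j-1}\|^2=\frac{Q^r-\beta\|D^r\|^2}{1-\beta}.
$$
In the four squared distances with coefficient $\pm\frac12$, the terms $\|D^r\|^2$ cancel. These four distances sum to
$$
\tfrac12P^{r-1}-\tfrac12P^r-\frac\beta{2(1-\beta)}(P^r-Q^r).
$$
The term with coefficient $\beta/4$ is at most $\beta P^r/(4(1-\beta))$. For the last line of (A.9), use
$$
\beta\|H^{r-1}-G^r\|^2=[N]_{r-1}^r+\beta N^{r-1},\qquad Q^{r-1}\le3M_{r-1}\|H^{r-1}-G^j\|^2+\tfrac32N^{r-1}.
$$
Altogether,
$$
\Big[\frac{\bar\ell}\beta+\frac P2+12N\Big]_{r-1}^r\preceq\beta\Big(-\frac P4+2Q\Big)^r-\beta(3Q+6N)^{r-1}+\nu.\tag{A.10}
$$

*Step 3: a lower bound on $\bar\ell^r$.* Let $G=\mathbf f'(Y^r)$. Apply (A.2) from $Y^r$ to $Z^j=X^j-D^j$ with $\kappa=2\beta$. Averaging over $j$ and using the convexity of $g$ gives
$$
\begin{aligned}
\bar\ell^r\ge{}&F(y^r)-F^\star+\tfrac12M_r\big[\|H^j-G\|^2-\|H^{j-1}-G\|^2\big]\\
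&+2\beta M_r\|G^j-G\|^2-4\beta B^2-\rho M_r\|Z^j-Y^r\|^2.
\end{aligned}
$$
Let $I=M_r\|H^{j-1}-G\|^2$. By (A.7), the bracketed term, with its factor $\frac12$, equals $\frac\beta2(\|H^r-G\|^2-I)$. This is at least $\beta(Q^r/4-I)$, because $Q^r\le2\|H^r-G\|^2+2I$. Moreover, $I\le2N^r+2M_r\|G^j-G\|^2$. With (A.8), we conclude that
$$
\Xi^r:=\frac{\bar\ell^r}\beta+2N^r+\frac{P^r}{16}+4B^2\ \ge\ \frac{F(y^r)-F^\star}\beta+\frac{Q^r}5.\tag{A.11}
$$
The definition of $\hat y^r$ gives $F(y^r)\ge F(\hat y^r)+3\beta\delta^r$. Hence
$$
\Xi^r\ \ge\ \Gamma^r:=\Xi^r-\frac{F(\hat y^r)-F^\star}\beta\ \ge\ 3\delta^r+\frac{Q^r}5.\tag{A.12}
$$

*Step 4: comparison with a proximal point.* In (A.9), take $u=\hat y^{r-1}$ and $V=U$, and discard the term with coefficient $-12\beta$. We have
$$
\ell^r-\big(F(\hat y^{r-1})-F^\star\big)=[\bar\ell/\beta]_{r-1}^r+\beta\big(\Gamma-2N-P/16\big)^{r-1}-4\beta B^2.
$$
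The map $\operatorname{prox}_{F/\lambda}$ is Lipschitz with constant $\lambda/(\lambda-\rho)\le96/95$. Also, $y^r-y^{r-1}=\frac\beta{1-\beta}(x^r-y^r)$. Young's inequality therefore gives
$$
\|x^r-\hat y^{r-1}\|^2\ge(1-\beta)S^r-\frac{1-\beta}\beta\|\hat y^r-\hat y^{r-1}\|^2\ge(1-\beta)S^r-2\beta\|x^r-y^r\|^2.
$$
It follows that
$$
-\big(\tfrac12-\tfrac\beta4\big)\|x^r-\hat y^{r-1}\|^2\le-\tfrac12S^r+\beta\big(\tfrac34S^r+\|x^r-y^r\|^2\big).
$$
Using $S^r\le2\|x^r-y^r\|^2+2\delta^r$, (A.8) and $4\beta B^2\le\nu$, we obtain
$$
\Big[\frac{\bar\ell}\beta+\frac S2\Big]_{r-1}^r\preceq\beta\Big(5P+Q+\frac32\delta\Big)^r+\beta\Big(-\Gamma+2N+\frac P{16}+\frac Q2\Big)^{r-1}+2\nu.\tag{A.13}
$$

*Step 5: the auxiliary function.* At each index $r$, define
$$
\Psi=-2P+57Q+\tfrac32\delta,\qquad\mathcal D=P+Q+N+\tfrac12\Gamma,
$$
$$
\Omega=29\Big(\frac{\bar\ell}\beta+4B^2\Big)+14P+336N+\frac S2-\beta\Psi.
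$$
Adding $28$ times (A.10) to (A.13) gives
$$
[\Omega]_{r-1}^r\preceq\beta\Big(\Psi-\Gamma+\frac P{16}-83Q-166N\Big)^{r-1}+30\nu.
$$
By (A.12), $\frac32\delta\le\frac12\Gamma$, so the bracket is at most $-\mathcal D^{r-1}$. This proves (A.6).

In terms of $\Xi$,
$$
\Omega=29\Xi+\big(14-\tfrac{29}{16}\big)P+278N+\tfrac12S-\beta\Psi.
$$
By (A.12), $\beta\Psi\le\Xi$. Hence $\Omega\ge28\Xi+P+N$, and (b) follows from (A.11) and (A.12).

For (c), substitute $\Xi=\Gamma+(F(\hat y)-F^\star)/\beta$, and use $-\beta\Psi\le2\beta P$ and $\frac12S\le2P+Q+\Gamma/3$.

For (a), we have $\delta\le\Gamma/3\le\mathcal D$. The Lipschitz property of the proximal map gives $\|x^r-\hat x^r\|\le\sqrt{\delta^r}+3\|x^r-y^r\|$. By (A.8), the square of this bound is at most $36\mathcal D^r$.

Finally, $P^0=Q^0=0$, $\mathbb EN^0=\zeta^2$, $\bar\ell^0\le\Delta$ and $S^0=\delta^0\le\Delta/(3\beta)$. Therefore $\beta\,\mathbb E\Omega^0\le30\Delta+336\beta(B^2+\zeta^2)\le56\Delta_0$. ∎

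### A.3 Proof of Theorem 3.5 and Corollary 3.6

Sum (A.6) over $r=1,\dots,R$. Using $\Omega^R\ge0$, part (a) of Lemma A.2 and $\lambda=6\beta$, we get
$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\mathcal G_\lambda(x^r)\|^2\le1296\Big(\frac{56\Delta_0}R+5\lambda\nu\Big).
$$
Undoing the normalization proves the theorem.

For the corollary, the stated $T$ satisfies (3) when $c$ is small. Since $\chi\le4/\tau$, a small $c$ also makes the last two terms of Theorem 3.5 contribute at most $\varepsilon^2/2$. The initialization gives $\zeta^2\le\sigma^2/(\tau b)$, so
$$
\lambda T^2(B^2+\zeta^2)\le192c^2\varepsilon^2/\rho\le\Delta.
$$
Thus $\Delta_0\le2\Delta$, and $R\ge C\Delta/(T\varepsilon^2)$ rounds suffice. ∎

### A.4 Proof of Theorem 3.7

Again let $T=1$. Since $\lambda(y^r-\hat y^r)\in\partial F(\hat y^r)$, Assumption 3.4 and part (a) of Lemma A.2 give
$$
\frac{F(\hat y^r)-F^\star}\beta\le\frac{3\lambda}\mu\,\mathcal D^r.
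$$
By part (c), $\Omega^r\le278(1+\lambda/\mu)\mathcal D^r$. Hence (A.6) implies
$$
\mathbb E\Omega^r\le(1-\gamma)\,\mathbb E\Omega^{r-1}+30\nu,\qquad\gamma=\frac\beta{278(1+\lambda/\mu)}\ge c\min\{\lambda,\mu\}.
$$
Iterating gives
$$
\beta\,\mathbb E\Omega^R\le56(1-\gamma)^R\Delta_0+C(1+\lambda/\mu)\nu.
$$
By parts (a) and (b), both quantities in the theorem are at most $216\beta\,\mathbb E\Omega^R$. Undoing the normalization completes the proof. ∎

### A.5 Proof of Theorem 3.8

We construct two instances on vectors $x=(x_1,\dots,x_K)$ made of $K$ blocks. In each, a point with a small subgradient must have a large last block, and the blocks can only be discovered in order.

Fix a non-decreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For even $m\ge2$ and $p\in\mathbb R^m$, define the gate
$$
a(p)=\psi\Big(\frac1m\sum_{j=1}^m\psi(\sqrt m\,p_j)\Big).
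$$
It has the following properties.

- Its gradient and Hessian are bounded in norm by a constant independent of $m$.
- Its gradient is entrywise nonnegative, and the $j$-th entry vanishes when $p_j=0$.
- It equals $0$ if at most $m/2$ entries of $p$ are nonzero.
- It equals $1$ if all entries of $p$ are at least $1/\sqrt m$.

**Instance 1: limited local work.** Let $x_k\in\mathbb R^m$, $a_0=1$ and $a_k=a(x_k)$. Every client holds
$$
\Phi(x)=\|v(x)\|-\sum_{k=1}^Ka_k,\qquad v_k(x)=\max_j\big(a_{k-1}-\sqrt m\,x_{k,j}\big)_+.
$$

*Regularity.* The first term is a convex function of the pair $((a_k)_k,x)$. It is $1$-Lipschitz in the first argument and $\sqrt m$-Lipschitz in the second. The gates act on disjoint blocks, so $x\mapsto(a_k)_k$ has a bounded and Lipschitz Jacobian, and $\sum_ka_k$ has a Lipschitz gradient. These bounds are uniform in $K$ and $m$. Hence, for an absolute constant $C_0\ge1$, the function $\Phi$ is $C_0$-weakly convex, and its subgradients at $x$ and $y$ differ by at most
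$$
C_0\big(\|x-y\|+\sqrt m\big).\tag{A.14}
$$

*Stationary points.* Suppose that $v\ne0$, and put $\omega=v/\|v\|$ and $\omega_{K+1}=0$. By the chain rule, every subgradient $q$ has blocks
$$
q_k=-\sqrt m\,\omega_kp_k+(\omega_{k+1}-1)\nabla a(x_k),
$$
where each $p_k$ is a probability vector. Both terms are entrywise nonpositive, so $\|q_k\|\ge\sqrt m\,\omega_k\|p_k\|\ge\omega_k$. Hence $\|q\|\ge1$.

If instead $v=0$, induction on $k$ shows that all entries of $x$ are at least $1/\sqrt m$. In particular, $\|x_K\|\ge1$.

*Discovery.* Let the oracle choose $p_k$ as the unit vector of the first maximizing index, and let it use $\omega=0$ when $v=0$. One call then raises the largest discovered position of a block by at most one. An undiscovered block $k\ge2$ stays undiscovered while at most $m/2$ positions of block $k-1$ are discovered, because then $v_k=0$.

Number the calls of each client consecutively, allotting $\tau$ to each round. By induction on $t$, after call $t$ no client has discovered a position beyond $(t-(k-1)m/2)_+$ in block $k$. Thus the output has $x_K=0$ if
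$$
R\tau\le(K-1)m/2.\tag{A.15}
$$

**Instance 2: unlimited local work.** Let $x_k\in\mathbb R^{2m}$ and $a_0=1$. Let $a_k$ be the gate applied to the last $m$ entries of $x_k$. Define
$$
w_{k,0}=2a_{k-1}-\frac1{\sqrt m}\sum_{j\le m}x_{k,j},\qquad w_{k,j}=m(x_{k,j}-x_{k,j+1})\quad(1\le j<2m).
$$
Let $w^{\rm odd}$ and $w^{\rm even}$ collect, over all blocks, the entries with odd and even $j$. Define
$$
\mathcal H(w)=\begin{cases}\frac32\|w_+\|^2,&\|w_+\|\le\frac13,\\[2pt]\|w_+\|-\frac16,&\text{otherwise.}\end{cases}
$$
This function is convex. Its gradient $w_+/\max\{\|w_+\|,\frac13\}$ has norm at most $1$ and is $3$-Lipschitz.

Clients with odd index hold $\mathcal H(w^{\rm odd})-2\sum_{k=1}^Ka_k$. The others hold $\mathcal H(w^{\rm even})-2\sum_{k=1}^Ka_k$. Let $\Phi$ be the average loss. Each group has weight at least $\frac13$ in this average.

*Regularity.* The linear part of $x\mapsto w$ has norm $O(m)$, and its nonlinear part consists of the gates. The gradient of each $\mathcal H$ term therefore has norm $O(m)$ and is $O(m^2)$-Lipschitz. Only the gates contribute negative curvature. After enlarging $C_0$, each loss is $C_0$-weakly convex, and its gradients at $x$ and $y$ differ by at most
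$$
C_0\min\big\{\|x-y\|+m,\ (m/2)^2\|x-y\|\big\}.\tag{A.16}
$$

*Stationary points.* Suppose first that $\|w_+^{\rm odd}\|$ and $\|w_+^{\rm even}\|$ are both at most $\frac13$. If $a_{k-1}=1$, then $w_{k,0}\le\frac13$ gives $\sqrt m\,x_{k,j}\ge\frac53$ for some $j\le m$. By Cauchy–Schwarz, the total decrease of $\sqrt m\,x_{k,j}$ along the block is at most
$$
\frac1{\sqrt m}\sum_{j\ge1}(w_{k,j})_+\le\frac23.
$$
So the last $m$ entries of $x_k$ are at least $1/\sqrt m$, and $a_k=1$. By induction, $\|x_K\|\ge1$.

Otherwise, write
$$
q=\nabla\Phi(x)=\sum_{k,j}\omega_{k,j}\nabla w_{k,j}-2\sum_k\nabla a_k,
$$
where $0\le\omega_{k,j}\le1$ and $\|\omega\|\ge\frac13$. The combined contribution of the gates to $q$ is entrywise nonpositive. Summing the entries of $q_k$ beyond position $j\ge1$, and then all its entries, gives
$$
\sum_{l>j}q_{k,l}\le-m\,\omega_{k,j},\qquad\sum_lq_{k,l}\le-\sqrt m\,\omega_{k,0}.
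$$
Each sum has absolute value at most $\sqrt{2m}\,\|q_k\|$. Therefore $\|\omega\|^2\le6\|q\|^2$, and $\|q\|\ge\frac18$.

*Discovery.* The term $w_{k,0}$ can reveal only the first $m$ positions of block $k$. A link $w_{k,j}$ with $j\ge1$ contributes nothing when both of its coordinates vanish, and the links held by one client are disjoint pairs. In one round, the largest discovered position of a block therefore moves from $p$ to at most $\max\{p,m\}+1$, however many calls are made.

An undiscovered block $k\ge2$ stays undiscovered while no position beyond $3m/2$ in block $k-1$ is discovered. By induction, block $k$ is undiscovered during the first $(k-1)m/2$ rounds. Thus the output has $x_K=0$ if
$$
R\le(K-1)m/2.\tag{A.17}
$$

**Scaling.** In both instances, $\Phi(0)-\inf\Phi\le4K$, and every point with a subgradient of norm below $\frac18$ has $\|x_K\|\ge1$. Replace each client loss $\Phi_i$ by
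$$
f_i(x)=\frac{\rho s^2}{C_0}\Phi_i(x/s),\qquad\text{with}\quad s=\frac{16C_0\varepsilon}\rho,\quad K=\Big\lfloor\frac{\rho\Delta}{1024C_0\varepsilon^2}\Big\rfloor.
$$
The losses are now $\rho$-weakly convex, the subgradients are multiplied by $16\varepsilon$, and the initial gap is at most $\Delta$. For small $c$ we have $K\ge2$.

Let $x$ be an output with $x_K=0$, and let $\hat x=\operatorname{prox}_{F/\lambda}(x)$. Either every subgradient of $F$ at $\hat x$ has norm at least $2\varepsilon$, or $\|x-\hat x\|\ge s$. Since $\mathcal G_\lambda(x)=\lambda(x-\hat x)\in\partial F(\hat x)$ and $\lambda>\rho$, both cases give $\|\mathcal G_\lambda(x)\|\ge2\varepsilon$.

By (A.16), Instance 2 satisfies Assumption 3.2 with
$$
\frac m2=\max\Big\{\big\lfloor\sqrt{L/\rho}\big\rfloor,\ \Big\lfloor\frac B{32C_0\varepsilon}\Big\rfloor\Big\}\ge1.
$$
Then (A.17) gives the first two terms of (6).

By (A.14), Instance 1 satisfies Assumption 3.2 with
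$$
\frac m2=\Big\lfloor\frac{B^2}{512C_0^2\varepsilon^2}\Big\rfloor,
$$
provided that this number is positive. Then (A.15) gives the third term. If the number is zero, or if $\tau=\infty$, the third term is at most a constant times the first. Choosing the instance with the larger bound proves the theorem. ∎
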